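\documentclass[prx,aps,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Rigidity of quantum LDPC codes, and learning non-stabilizer codes from product measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A few randomly measured codewords reveal the generators of a stabilizer quantum low-density parity-check (qLDPC) code. Non-stabilizer codes have continuous parameters, and on $n$ qubits it takes $\Omega(n)$ copies just to approximate the codespace. We show that $O(\log n)$ copies nevertheless suffice to learn to correct errors. Consider any qLDPC code defined by commuting projectors, with unknown checks, unknown connectivity and distance $d\ge\log_2 n$. Random single-qubit measurements on $O(\log n)$ noisy codewords determine a recovery channel that corrects all noise below a constant threshold, with logical error at most $2^{-d}$. For translation-invariant codes, one copy suffices. The reason is a rigidity theorem. If two such codes violate each other's checks with small constant probability, then they have equal dimension and comparable distance, and each is a correctable error applied to the other. On lattices, the learning result extends to the whole phase of any such code. For general sparse checks that do not commute, the task requires $\exp(n^{\Omega(1)})$ copies. Our bounds concern the number of copies; the classical post-processing and the recovery are not shown to be efficient.
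\end{abstract}

\maketitle

\section{Introduction}

Many important quantum codes are not stabilizer codes. Examples include non-Abelian quantum doubles \cite{kitaev}, string-net models \cite{levinwen}, and stabilizer codes deformed by generic shallow circuits. Each of these is the joint $+1$ eigenspace of sparse commuting projectors \cite{bpt}. Such codes form the natural non-stabilizer generalization of qLDPC codes.

Much is known about learning stabilizer structure \cite{montanaro,chokim,bittel}, and recent work treats non-Pauli symmetries drawn from a given group \cite{epperly}. On lattices, states prepared by shallow circuits and certain topologically ordered states can be learned from polynomially many copies \cite{shallow,landauliu,kkr}. Logarithmically or polylogarithmically many copies suffice to predict local observables \cite{shadows,rouze,onorati}. However, logical information is by design invisible to local observables, so such predictions do not obviously tell us how to protect it.

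Leitch, Tirukkovalluri and Ouyang \cite{lto} studied how to learn an unknown \emph{code} from product measurements on its codewords. They showed that random single-qubit Pauli measurements recover the generators of a stabilizer qLDPC code, even with noise, and they asked whether anything similar is possible for non-stabilizer codes.

The obstacle is precision. A Pauli check can be identified exactly from a rough estimate, but a general check cannot. After $O(\log n)$ copies, each of the $\Theta(n)$ checks is still uncertain, and codes that fit the data equally well can be almost orthogonal. Error correction, on the other hand, asks for accuracy exponential in the distance.

In this paper we show that this uncertainty is itself a correctable error. There is a constant precision, independent of $n$, beyond which \emph{every} commuting qLDPC code that fits the data is as good as the true one. Thus learning a code has a threshold, just as storing information in it does. At the level of sample complexity, this answers the question of Ref.~\cite{lto} positively for all commuting qLDPC codes. We also show that the answer is negative for general sparse checks.

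Section \ref{sec:results} defines the codes and the noise model, summarizes the two algorithms, and states the results. The central statements are Theorem \ref{th:rigid}, on rigidity, and Theorem \ref{th:learn}, on the number of codewords. Section \ref{sec:method} gives the explicit algorithms and all proofs.

\section{Main Results}\label{sec:results}

We write $\cH$ for the space of $n$ qubits and $\|\cdot\|$ for the operator norm.

\begin{definition}
A $(w,\Delta)$-code is the nonzero range $C$ of $P=\prod_iP_i$, where the checks $P_i$ are commuting orthogonal projectors. The check $P_i$ acts on a nonempty set $A_i$ of at most $w$ qubits, and each qubit lies in at most $\Delta$ of these sets. A set $A$ is correctable if $POP\propto P$ for every operator $O$ on $A$. The code has distance at least $d$ if all sets of fewer than $d$ qubits are correctable.
\end{definition}

No geometry is assumed, and the number of logical qubits is arbitrary. If the distance exceeds $w$, then all codewords have the same reduced state $\rho_A$ on any set $A$ of at most $w$ qubits.

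\begin{definition}
Two codes $C$ and $\hat C$ are $\eps$-close if each violates every check of the other with probability at most $\eps$. That is, $\|(1-P_i)\hat P\|^2\le\eps$ and $\|(1-\hat P_j)P\|^2\le\eps$ for all $i,j$.
\end{definition}

The checks of $C$ need not commute with those of $\hat C$, approximate them, or act on the same sets. For noise, we use the local noise model of Aliferis, Gottesman and Preskill \cite{agp}, in a version restricted to a subspace.

\begin{definition}
An error is an operator with a decomposition $E=\sum_FE_F$ over sets of qubits, where $E_F:\cH\otimes\mathcal X\to\cH\otimes\mathcal Y$ acts as the identity on the qubits outside $F$. Here $\mathcal X$ and $\mathcal Y$ are finite-dimensional external systems, possibly trivial. Put $E_{\supseteq T}=\sum_{F\supseteq T}E_F$. The error has strength $\eta$ on the range of a projector $P$ if
\begin{equation}
\|E_{\supseteq T}P\|\le\eta^{|T|}\qquad\text{for all $T$, including $T=\emptyset$.}
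\end{equation}
A noise channel has strength $\eta$ if it has a Stinespring isometry of strength $\eta$ on all of $\cH$.
\end{definition}

\begin{tcolorbox}[breakable,colback=blue!5!white,colframe=blue!75!black,title=Example I: Noise of strength $\eta$]
Suppose that a random set $F$ of qubits suffers an arbitrary channel, with $\Pr(T\subseteq F)\le p^{|T|}$ for all $T$. Recording $F$ in the environment shows that this noise has strength $\sqrt p$. Depolarizing noise is a special case. Coherent noise $\bigotimes_xu_x$ with $\|u_x-1\|\le\eta$ has strength $\eta$, with $E_F=\bigotimes_{x\in F}(u_x-1)$.
\end{tcolorbox}

Throughout, $w$ and $\Delta$ are constants, and
\begin{equation}\label{eq:constants}
D=w\Delta,\qquad \eta_0=\frac1{300D},\qquad
\eps_0=\frac12\left(2^{-\Delta-1}\eta_0\right)^{2wD^2},\qquad
d\ge\max\{w+1,\,7,\,\log_2n\}.
\end{equation}
We have not optimized these values. Let $\mathcal F$ be the set of all $(w,\Delta)$-codes on $n$ qubits of distance at least $d$. The learner knows only $n,w,\Delta$ and $d$.

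\subsection{Algorithm 1 Summary}
Measure each qubit of each of $N$ codewords in an independent random Pauli basis. From the parities of the outcomes, form an estimate $\tilde\rho_A$ of every reduced state on at most $w$ qubits. These are the measurements of Ref.~\cite{lto}, with fresh bases for each copy and the classical shadow estimator \cite{shadows}. This step takes time $Nn^{O(w)}$.

\subsection{Algorithm 2 Summary}
Choose any code $\hat C\in\mathcal F$ whose reduced states are within trace distance $\eps_0/2$ of the estimates. Output $\hat C$ and the recovery channel $\cR_{\hat C}$ of Theorem \ref{th:recovery} below.

\begin{tcolorbox}[breakable,colback=blue!5!white,colframe=blue!75!black,title=Example II: The output need not approximate the codespace]
Let $C=C_0\otimes\ket0^{\otimes n/2}$ and $\hat C=C_0\otimes(\cos\theta\ket0+\sin\theta\ket1)^{\otimes n/2}$, where $C_0$ is a toric code and $\theta$ is a small constant. Algorithm 2 may return $\hat C$ when given codewords of $C$. Yet the largest fidelity between codewords of the two codes is $\cos^n\theta$.
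\end{tcolorbox}

\subsection{Rigidity and Recovery}
In Example II the two codes visibly differ by weak noise. Our main structural result is that all close codes do.

\begin{theorem}[Rigidity]\label{th:rigid}
Let $C$ and $\hat C$ be $\eps_0$-close $(w,\Delta)$-codes of distance greater than $w$, and put $z=\|P\hat P\|^2$. Then:
\begin{enumerate}
\item[(i)] $z>0$ and $\dim C=\dim\hat C$.
\item[(ii)] $P/\sqrt z$ is an error of strength $\eta_0$ on $\hat C$.
\end{enumerate}
If moreover $\hat C$ has distance at least $d$, then:
\begin{enumerate}
\item[(iii)] The unitary $U:\hat C\to C$ in the polar decomposition of $P\hat P$ satisfies $\|P\hat P/\sqrt z-U\hat P\|\le4\cdot3^{-d}$.
\item[(iv)] $C$ has distance at least $d/(D\log_2(300D))$.
\end{enumerate}
\end{theorem}

So although $z$ may be exponentially small, projecting one code onto the other shrinks all codewords by almost exactly the same factor. To use this, we need a single recovery channel that works for every weak error, including errors such as $P/\sqrt z$ that are exponentially large away from the codespace.

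\begin{theorem}\label{th:recovery}
For every $C\in\mathcal F$ there is a channel $\cR_C$, from $n$ qubits to states on $C$, with the following property. For every error $E:\cH\to\cH\otimes\mathcal E$ of strength $3\eta_0$ on $C$, every reference system $R$, and every unit vector $\phi\in C\otimes R$,
\begin{equation}\label{eq:f}
f(\cR_C;E,\phi):=\tr\Big[(1-\ket\phi\bra\phi)\,(\cR_C\otimes\mathrm{id})\big(\tr_{\mathcal E}E\ket\phi\bra\phi E^\dagger\big)\Big]\le4\cdot3^{-d}.
\end{equation}
\end{theorem}

Both theorems hold, with the same constants and proofs, for sites of any finite dimension.

\subsection{Bound on the Number of Codewords}

\begin{theorem}[Learning]\label{th:learn}
Let $C\in\mathcal F$ be unknown. Suppose that Algorithm 1 receives
\begin{equation}\label{eq:N}
N\ge8\cdot36^w\eps_0^{-2}\ln\frac{2(4n)^w}{\delta}
\end{equation}
states. Each is an arbitrary codeword affected by arbitrary noise of strength $\eps_0/(8w)$, and both may depend on earlier outcomes. With probability at least $1-\delta$, Algorithm 2 returns a code $\hat C$ that is $\eps_0$-close to $C$ and has the same dimension. In that event there is one unitary $U:\hat C\to C$ such that, for every noise channel $\mathcal N$ of strength $\eta_0$ and every unit vector $\psi\in C\otimes R$,
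\begin{equation}\label{eq:decode}
\bra{U^\dagger\psi}\,\big((\cR_{\hat C}\circ\mathcal N)\otimes\mathrm{id}\big)(\ket\psi\bra\psi)\,\ket{U^\dagger\psi}\ge1-2^{-d}.
\end{equation}
\end{theorem}

Thus $N=O(\log(n/\delta))$ copies suffice, however small the logical error $2^{-d}$ is. The learner does not know $U$ and does not need to. Suppose that the owner of $C$ hands over a state $\psi$. The learner stores it for $t$ rounds of noise, applying $\cR_{\hat C}$ after each, and then returns it. Exchanging the two codes replaces $U$ by $U^\dagger$, so the owner's own recovery $\cR_C$ restores $\psi$ itself, within trace distance $(t+1)2^{-d/2}$.

The same results give a verification test. Suppose that a device implements some $(w,\Delta)$-code of distance greater than $w$. If the estimates fit an intended code $\hat C\in\mathcal F$, then Theorem \ref{th:rigid} certifies the exact dimension of the device's code and a distance $\Omega(d)$, and Eq.~\eqref{eq:decode} holds for the intended recovery.

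For the next two results, the qubits lie on a torus $\mathbb Z_L^\nu$ of fixed dimension, with the $\ell_\infty$ metric and $L$ sufficiently large.

\begin{corollary}[One copy]\label{cor:one}
Fix a group of translations of bounded index and a cube containing $w$ qubits. Suppose that $C\in\mathcal F$ is invariant under the group, and that each check lies in an image of the cube. Then the conclusion of Theorem \ref{th:learn} can be reached from a single copy of a single codeword, with $\delta=e^{-\Omega(n)}$. The copy may suffer independent single-qubit noise of strength $\eps_0/(8w)$.
\end{corollary}

Exactly commuting checks are fine-tuned. On a lattice, it is enough for the code to lie in the same phase as a commuting code, in the following sense.

\begin{theorem}[Whole phases]\label{th:phase}
Fix $\nu$, a range $r$ and any time $t$. There are constants $c,\eta>0$ for which the following holds. Let $C_0$ be an unknown code with commuting checks of diameter at most $r$ and distance at least $d\ge c^{-1}\log_2 n$. Let $C$ be its image under evolution for time $t$ by an unknown Hamiltonian $\sum_XH_X(s)$, where $X$ runs over sets of diameter at most $r$ and $\|H_X(s)\|\le1$. Then random single-qubit Pauli measurements on $O(\log(n/\delta))$ codewords of $C$ determine, with probability at least $1-\delta$, a code $\hat C$ and a recovery satisfying Eq.~\eqref{eq:decode} with error $2^{-cd}$. Noise of strength $\eta$ is allowed during both learning and recovery.
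\end{theorem}

\subsection{Limits of Learning}

\begin{theorem}\label{th:lower}
The following hold for infinitely many $n$, for learners that succeed with probability at least $1/2$.
\begin{enumerate}
\item[(a)] For $w=\Delta=4$ and $d=\Theta(\sqrt n)$, finding a code that is $\eps_0$-close to $C\in\mathcal F$ requires $\Omega(\log n)$ copies. Finding a projector $\hat P$ with $\|\hat P-P\|\le1/4$ requires $\Omega(n)$ copies. Both bounds allow collective measurements.
\item[(b)] For some $c>0$ there is a family of codes of a common dimension $K$ and distance at least $n^c$ with the following two properties. Each code is the joint $+1$ eigenspace of projectors of bounded weight and degree, which need not commute. A learner that measures random codewords one copy at a time, in any adaptive way, needs $2^{n^c}$ copies to find a channel into $\mathbb C^K$ that satisfies Eq.~\eqref{eq:decode} with error $1/100$, even without noise.
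\end{enumerate}
\end{theorem}

Part (a) explains why we measure success by error correction. Part (b) shows that sparsity and distance alone are not enough.

We close this section with the most closely related work. The algorithms of Kim, Kim and Ranard \cite{kkr} learn preparation circuits for invertible states and for some topologically ordered states on lattices, using $\tilde O(n^2)$ copies. They are computationally efficient and approximate the state itself. Theorem \ref{th:learn} does neither, but it needs exponentially fewer copies, allows arbitrary unknown connectivity, and protects encoded information.

Stability theorems \cite{bhm,yinlucas,deroeck} compare a Hamiltonian with a perturbation that is locally small in norm, under a local topological order or check soundness condition. Theorem \ref{th:rigid} needs neither assumption, but it says nothing about spectral gaps. Its closest precedent is due to Yi, Liu and Li \cite{yiliuli}, who used the Lov\'asz local lemma to show that orthogonal short-range entangled states are locally distinguishable. Part (i) uses the same idea, while parts (ii)--(iv) are, to our knowledge, new.

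Thresholds for \emph{known} stabilizer qLDPC codes were proved for stochastic noise by counting connected clusters \cite{kp}, and recently for coherent and more general noise \cite{han,tamiya,singleshot}. Theorem \ref{th:recovery} is a result of this kind, in the form that learning requires. Its proof uses the information--disturbance method of Refs.~\cite{ksw,beny}.

\section{Technical Details: Algorithms and Proofs}\label{sec:method}

We first state the algorithms and collect two lemmas, and then prove the results in order.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Estimating the Reduced States}
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\For{$b=1$ to $N$}
\State Measure each qubit $x$ of copy $b$ in a uniform basis $B_{b,x}\in\{X,Y,Z\}$, obtaining $m_{b,x}=\pm1$
\EndFor
\For{each Pauli operator $Q$ of weight at most $w$}
\State $\tilde q_Q\gets N^{-1}\sum_b\prod_{x\in\operatorname{supp}Q}\big(3\,m_{b,x}\,\mathbf 1[B_{b,x}=Q_x]\big)$
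\EndFor
\State \Return $\tilde\rho_A=2^{-|A|}\sum_{\operatorname{supp}Q\subseteq A}\tilde q_QQ$ for all $|A|\le w$
\end{algorithmic}
\smallskip\hrule\smallskip
\noindent\textbf{Algorithm 2: Choosing a Code and a Recovery}
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\State Find $\hat C\in\mathcal F$ with $\frac12\|\hat\rho_A-\tilde\rho_A\|_1\le\eps_0/2$ for all $|A|\le w$, or report failure
\State \Return $\hat C$ and $\cR_{\hat C}$
\end{algorithmic}
\smallskip\hrule\medskip

There are finitely many choices of supports. For each choice, the search in Algorithm 2 is a semialgebraic feasibility problem, so it is decidable.

\subsection{Two Lemmas}

The \emph{graph} of a code joins two qubits when they lie in a common set $A_i$. Let $A^+$ consist of $A$ and its neighbours, so that $|A^+|\le D|A|$. Call $A$ and $B$ \emph{separated} if $A^+\cap B=\emptyset$. We use the standard fact that, in a graph of degree at most $D$, a vertex lies in at most $(eD)^s$ connected sets of size $s$. The first lemma is the union lemma \cite{bpt}.

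\begin{lemma}\label{lem:union}
If $O_A$ and $O_B$ act on separated sets, then $PO_AO_BP=PO_APO_BP$. In particular, a set is correctable if all its connected components are.
\end{lemma}
\begin{proof}
Write $P=P_aP_b$, where $P_a$ is the product of the checks that meet $A$. Then $P_a$ commutes with $O_B$ and $P_b$ commutes with $O_A$. Hence $PO_AO_BP=PP_bO_AO_BP_aP=PO_AP_bP_aO_BP$. The second claim follows by induction and linearity.
\end{proof}

For a $\{0,1\}$-valued function $g$ on sets, let $g^\circ(T)=\sum_{Y\subseteq T}(-1)^{|T\setminus Y|}g(Y)$. Then $|g^\circ(T)|\le2^{|T|}$, and M\"obius inversion gives
\begin{equation}\label{eq:mobius}
g(F)=\sum_{T\subseteq F}g^\circ(T),\qquad \sum_Fg(F)E_F=\sum_Tg^\circ(T)E_{\supseteq T}.
\end{equation}
Note that $g^\circ(T)=0$ if, on subsets of $T$, the function $g$ ignores some element of $T$. Multiplying the identities $\mathbf1[x\in F\cup F']=\mathbf1[x\in F]+\mathbf1[x\in F']-\mathbf1[x\in F\cap F']$ over $x\in T$ gives
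\begin{equation}\label{eq:cup}
\mathbf1[T\subseteq F\cup F']=\sum_{T_1\cup T_2=T}(-1)^{|T_1\cap T_2|}\,\mathbf1[T_1\subseteq F]\,\mathbf1[T_2\subseteq F'].
\end{equation}
This yields a \emph{composition rule}. If $V$ has strength $\eta$ on $\cH$ and $E$ has strength $\eta'$ on a subspace, then $VE$ has strength $\eta+\eta'+\eta\eta'$ on that subspace. Indeed, assign $V_FE_{F'}$ to the set $F\cup F'$, so that $(VE)_{\supseteq T}=\sum_{T_1\cup T_2=T}\pm V_{\supseteq T_1}E_{\supseteq T_2}$.

The second lemma is an approximate Knill--Laflamme condition. From now on, $\beta=2\cdot3^{-d}$.

\begin{lemma}\label{lem:kl}
Let $C\in\mathcal F$, and let $E,E':\cH\otimes\mathcal X\to\cH\otimes\mathcal Y$ have strength $3\eta_0$ on $C$. Then some operator $M$ on $\mathcal X$ satisfies $\|PE^\dagger E'P-P\otimes M\|\le\beta$.
\end{lemma}
\begin{proof}
Let $g(Y)=1$ if every connected component of $Y$ has fewer than $d$ qubits, and $g(Y)=0$ otherwise. By Lemma \ref{lem:union}, the sum $\sum_{F,F'}g(F\cup F')PE_F^\dagger E'_{F'}P$ has the form $P\otimes M$. By Eqs.~\eqref{eq:mobius} and \eqref{eq:cup},
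\begin{equation}
P\otimes M=\sum_Tg^\circ(T)\sum_{T_1\cup T_2=T}(-1)^{|T_1\cap T_2|}\,P(E_{\supseteq T_1})^\dagger E'_{\supseteq T_2}P.
\end{equation}
The term $T=\emptyset$ is $PE^\dagger E'P$. With $\eta=3\eta_0$, the inner sum has norm at most $(2\eta+\eta^2)^{|T|}\le(3\eta)^{|T|}$.

On subsets of $T$, the function $g$ factorizes over the components $\Lambda$ of $T$. Hence $g^\circ(T)=\prod_\Lambda g^\circ(\Lambda)$. If $0<|\Lambda|<d$, then $g=1$ on all subsets of $\Lambda$, so $g^\circ(\Lambda)=0$. Thus only sets whose components all have size at least $d$ contribute. Since $6eD\eta<1/6$ and $n\le2^d$, the terms with $T\ne\emptyset$ have total norm at most
\[
\prod_{\substack{\Lambda\text{ connected}\\|\Lambda|\ge d}}\big(1+(6\eta)^{|\Lambda|}\big)-1
\le\exp\Big(n\sum_{s\ge d}6^{-s}\Big)-1\le\exp\big(\tfrac65\,3^{-d}\big)-1\le\beta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:rigid}}

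We use the Lov\'asz local lemma in the following standard form (Lemma 5.1.1 of Ref.~\cite{alonspencer} and its proof). Let $0<x<1$. Suppose that each of finitely many events $B_i$ is independent of the joint outcome of all but at most $m$ of the others, and that $\Pr(B_i)\le x(1-x)^m$. Let $\Omega_J$ be the event that no $B_i$ with $i\notin J$ occurs. Then $\Pr(\Omega_\emptyset)>0$, and $\Pr(B_i\mid\Omega_J)\le x$ for $i\in J$. Consequently,
\begin{equation}\label{eq:lll}
\Pr(\Omega_J)\le(1-x)^{-|J|}\Pr(\Omega_\emptyset).
\end{equation}
The use of this inequality to bound probabilities relative to $\Pr(\Omega_\emptyset)$ follows Ref.~\cite{hss}.

\begin{proof}
\emph{(i)} Fix a unit vector $\phi\in\hat C$ and put $h_i=1-P_i$. Measure all the commuting checks of $C$ on $\phi$, and let $B_i$ be the event that check $i$ is violated. Then $\Pr(B_i)\le\eps_0$ and $\Pr(\Omega_\emptyset)=\|P\phi\|^2\le z$.

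Write $i\sim j$ if $A_i$ and $A_j$ are not separated \emph{in the graph of $\hat C$}. Each $i$ is related to at most $wD\Delta=D^2$ indices, itself included. Let $O$ be any function of the checks $j\not\sim i$. The set $A_i$ is correctable for $\hat C$, so Lemma \ref{lem:union}, applied to $\hat C$, gives
\begin{equation}
\bra\phi h_iO\ket\phi=\bra\phi h_i\hat PO\ket\phi=\bra\phi h_i\ket\phi\bra\phi O\ket\phi .
\end{equation}
So $B_i$ is independent of the joint outcome of the unrelated checks. Since $(1-2\eps_0)^{D^2}\ge1/2$, the local lemma applies with $x=2\eps_0$, and $P\phi\ne0$. Hence $P$ is injective on $\hat C$, and $\dim C\ge\dim\hat C$. Exchanging the codes gives equality.

\emph{(ii)} For a set $S$ of checks, put $h_S=\prod_{i\in S}h_i$ and $A_S=\bigcup_{i\in S}A_i$. Expanding $P=\prod_i(1-h_i)$ decomposes $E=P/\sqrt z$ into the components
\begin{equation}
E_F=z^{-1/2}\sum_{S:\,A_S=F}(-1)^{|S|}h_S .
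\end{equation}
Fix $T$, and let $I$ be the set of checks that meet $T$, so that $|I|\le\Delta|T|$. The condition $A_S\supseteq T$ depends only on $S\cap I$. Summing over the rest of $S$ gives
\begin{equation}\label{eq:resum}
E_{\supseteq T}=z^{-1/2}\sum_{S\subseteq I:\,A_S\supseteq T}(-1)^{|S|}\,h_S\prod_{j\notin I}P_j .
\end{equation}
The remaining product will cancel the large factor $z^{-1/2}$.

Each $S$ in this sum has at least $|T|/w$ elements. Choosing greedily, we find a subset $S_0\subseteq S$ of pairwise unrelated checks with $|S_0|\ge|T|/(wD^2)$. Let $J$ consist of $I$ and all checks related to a member of $S_0$. Then $|J|\le D^2(|T|+|S_0|)$. The events $B_i$ with $i\in S_0$, together with $\Omega_J$, are mutually independent. By Eq.~\eqref{eq:lll},
\begin{equation}
\Big\|h_S\prod_{j\notin I}P_j\,\phi\Big\|^2
\le\Pr\Big(\Omega_J\cap\bigcap_{i\in S_0}B_i\Big)
\le\eps_0^{|S_0|}\,2^{|T|+|S_0|}\,z
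\le2^{|T|}(2\eps_0)^{|T|/(wD^2)}\,z .
\end{equation}
There are at most $2^{\Delta|T|}$ terms in Eq.~\eqref{eq:resum}, and $\phi$ was arbitrary. Therefore
\begin{equation}
\|E_{\supseteq T}\hat P\|\le\Big(2^{\Delta+1/2}(2\eps_0)^{1/(2wD^2)}\Big)^{|T|}\le\eta_0^{|T|}.
\end{equation}

\emph{(iii)} The positive operator $G=\hat PE^\dagger E\hat P$ on $\hat C$ has norm $1$. By part (ii) and Lemma \ref{lem:kl}, it is within $\beta$ of a scalar. Its spectrum therefore lies in $[1-2\beta,1]$. On $\hat C$ we have $E=UG^{1/2}$, and $U$ maps onto $C$ by part (i). Hence $\|(E-U)\hat P\|\le1-\sqrt{1-2\beta}\le2\beta$.

\emph{(iv)} Let $A$ be a set that is not correctable for $C$, and choose a Hermitian $O$ on $A$ with $POP\not\propto P$. Let $P_a$ be the product of the checks of $C$ that meet $A$. The operator $P_aOP_a$ acts on $A^+$, taken now in the graph of $C$. It commutes with every check of $C$ and equals $POP$ on $C$, where it has at least two eigenvalues. A suitable $\pm1$-valued function of it is thus a reflection $Z$ on $A^+$ that has eigenvectors in $C$ of both signs.

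Let $\lambda=\eta_0^{|A^+|}$. The error with the single component $\lambda Z$, placed on $A^+$, has strength $\eta_0$. By the composition rule and Lemma \ref{lem:kl}, the operator $\lambda\hat PE^\dagger ZE\hat P$ is within $\beta$ of a scalar on $\hat C$. But $E$ maps $\hat C$ onto $C$ and $G\ge1/2$. So this operator has one expectation value that is at least $\lambda/2$ and another that is at most $-\lambda/2$. It follows that $\eta_0^{D|A|}\le\lambda\le2\beta\le2^{-d}$, which is the claimed bound on $|A|$.
\end{proof}

\subsection{Proof of Theorem \ref{th:recovery}}
\begin{proof}
First take finitely many pairs $(E_a,\phi_a)$ as in the theorem, with probabilities $\mu_a$. We may assume that they share the systems $\mathcal E$ and $R$. We construct a channel with $\sum_a\mu_af(\cR;E_a,\phi_a)\le2\beta$.

Introduce a label register $\mathcal A$. The controlled error $E=\sum_a\ket a\bra a\otimes E_a$ has strength $3\eta_0$ on $C$, with external systems $\mathcal X=\mathcal A\otimes R$ and $\mathcal Y=\mathcal A\otimes R\otimes\mathcal E$. Let $C'$ be a second copy of the space $C$, on which $E$ does not act. Fix a unit vector $\omega\in C$, and define
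\begin{equation}
u=\sum_a\sqrt{\mu_a}\,\ket a\ket{\phi_a}_{CR}\ket\omega_{C'},\qquad
v=\sum_a\sqrt{\mu_a}\,\ket a\ket\omega_C\ket{\phi_a}_{C'R}.
\end{equation}
These vectors differ by the swap of $C$ and $C'$, so they have the same reduced state on $\mathcal X$. For any operator $O$ on $\mathcal Y$ with $\|O\|\le1$, Lemma \ref{lem:kl} applied to $E$ and $OE$ gives
\begin{equation}
\big|\bra uE^\dagger OE\ket u-\bra vE^\dagger OE\ket v\big|\le2\beta .
\end{equation}
Hence the reduced operators $\sigma,\sigma'$ of $Eu,Ev$ on $\mathcal Y$ satisfy $\|\sigma-\sigma'\|_1\le2\beta$.

By Uhlmann's theorem, some unitary $W$ on $\cH\otimes C'$ has $\langle Ev|WEu\rangle=\|\sqrt\sigma\sqrt{\sigma'}\|_1\ge\tr\sqrt\sigma\sqrt{\sigma'}$. With the Powers--St\o rmer inequality, this gives
\begin{equation}
\|WEu-Ev\|^2\le\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\le\|\sigma-\sigma'\|_1\le2\beta .
\end{equation}
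Neither step requires normalized vectors. Let $\cR$ append $\ket\omega_{C'}$, apply $W$, discard $\cH$ and output $C'$. The projector $\Pi=\sum_a\ket a\bra a\otimes\ket{\phi_a}\bra{\phi_a}_{C'R}$ fixes $Ev$. Therefore
\begin{equation}
\sum_a\mu_af(\cR;E_a,\phi_a)=\|(1-\Pi)WEu\|^2\le2\beta .
\end{equation}

Channels form a compact convex set, and $f$ is affine in $\cR$. By the minimax theorem, one channel satisfies $f\le2\beta$ for every pair in the finite list. The closed sets $\{\cR:f(\cR;E,\phi)\le2\beta\}$ thus have the finite intersection property, so they have a common element $\cR_C$.
\end{proof}

\subsection{Proofs of Theorem \ref{th:learn} and Corollary \ref{cor:one}}
\begin{proof}[Proof of Theorem \ref{th:learn}]
We first bound the effect of noise on the data. Let $V$ be an isometry of strength $\eta=\eps_0/(8w)$, and let $|A|\le w$. The operator
\[
V'=\sum_{F\cap A=\emptyset}V_F=\sum_{T\subseteq A}(-1)^{|T|}V_{\supseteq T}
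\]
commutes with every $O$ on $A$, and $\|V-V'\|\le(1+\eta)^w-1\le\eps_0/4$. Hence $\|V^\dagger OV-O\|\le\|OV-VO\|\le\eps_0\|O\|/2$. Conditioned on the past, each copy therefore has a reduced state on $A$ within trace distance $\eps_0/4$ of $\rho_A$.

Each summand of $\tilde q_Q$ lies in $[-3^w,3^w]$, and its conditional mean is the expectation of $Q$ in that copy. Put $\tau=2^{-w-1}\eps_0$. By the Azuma--Hoeffding inequality, $\tilde q_Q$ differs from the average of these means by more than $\tau$ with probability at most $2\exp(-N\tau^2/(2\cdot9^w))$. There are at most $(4n)^w$ operators $Q$. By Eq.~\eqref{eq:N}, all the deviations $e_Q$ are at most $\tau$ in absolute value with probability at least $1-\delta$. In that event,
\begin{equation}
\Big\|2^{-|A|}\sum_{\operatorname{supp}Q\subseteq A}e_QQ\Big\|_1\le\Big(\sum_{\operatorname{supp}Q\subseteq A}e_Q^2\Big)^{1/2}\le2^w\tau=\frac{\eps_0}2 .
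\end{equation}
So $\frac12\|\tilde\rho_A-\rho_A\|_1\le\eps_0/2$ for all $A$. The search in Algorithm 2 succeeds, because $C$ is a solution. Any solution has $\frac12\|\hat\rho_A-\rho_A\|_1\le\eps_0$ for all $|A|\le w$, so it is $\eps_0$-close to $C$.

Now take $E=P/\sqrt z$ and $U$ from Theorem \ref{th:rigid}. Let $V$ be an isometry of strength $\eta_0$ for $\mathcal N$, and put $\phi=U^\dagger\psi$. The error $VE$ has strength $3\eta_0$ on $\hat C$, so $f(\cR_{\hat C};VE,\phi)\le2\beta$. The square root of $f$ is the norm of the vector obtained from $VE\phi$ by applying an isometry and then a projector. Moreover, $\|VE\phi-V\psi\|\le2\beta$ by Theorem \ref{th:rigid}(iii). The infidelity in Eq.~\eqref{eq:decode} is therefore at most
\[
\big(\sqrt{2\beta}+2\beta\big)^2\le8\beta=16\cdot3^{-d}\le2^{-d},
\]
where the last step uses $d\ge7$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
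All $\Theta(n)$ images of the cube have the same reduced state, so we average the estimator over these images instead of over copies. Divide them into $O(1)$ classes of pairwise separated cubes. By Lemma \ref{lem:union}, the cubes in one class are in a product state, and independent noise preserves this. Apply Hoeffding's inequality to each class. Except with probability $e^{-\Omega(n)}$, the estimate is within trace distance $\eps_0/2$ of the reduced state of the cube. Choose any code that satisfies the hypotheses of the corollary and fits this estimate to within $\eps_0/2$. It is $\eps_0$-close to $C$, since all checks of both codes lie in images of the cube. The rest of the proof is unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{th:phase}}
\begin{proof}
For a large constant $b\ge r$, cut each coordinate circle into intervals of length between $b$ and $2b$, with the number of intervals divisible by four. Products of intervals are \emph{cells}, which we treat as sites. We show that the evolution equals $VW$, where $W$ is a circuit whose depth and range in cells do not depend on $b$, and $V$ has a strength on cells that tends to $0$ as $b\to\infty$, uniformly in $n$.

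\emph{The circuit for a short time.} Consider a time interval of length at most $\tau$, to be fixed below. Let $W_0(Y)$ be the evolution under the terms contained in $Y$. We use the decomposition of Ref.~\cite{hhkl}. Let $Y_j$ be the torus without the intervals numbered $0$ modulo $4$ in direction $j$, and let $Y_j'$ be the torus without those numbered $2$ modulo $4$. For $j=1,\dots,\nu$, define
\begin{equation}
W_j(Y)=W_{j-1}(Y\cap Y_j)\,W_{j-1}(Y\cap Y_j\cap Y_j')^\dagger\,W_{j-1}(Y\cap Y_j').
\end{equation}
On the whole torus, $W_\nu$ is a circuit of depth $3^\nu$ whose gates act on boxes of at most $3^\nu$ cells. A set $Y$ of diameter at most $b$ lies in $Y_j$ or in $Y_j'$, and in either case $W_j(Y)=W_{j-1}(Y)$. So $V(Y)=W_0(Y)W_\nu(Y)^\dagger$ is the identity for such sets.

Let $V$ be the value of $V(Y)$ on the whole torus, with components $V_F=\sum_{Y\subseteq F}(-1)^{|F\setminus Y|}V(Y)$. Join two qubits if their distance is at most $r$. Then $V(Y)$ factorizes over connected components, and so does $V_F$. It follows that $V_F=0$ unless every component of $F$ has at least $\ell=\lfloor b/r\rfloor$ qubits.

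\emph{Strength on qubits.} The unitary $V(Y)$ is an evolution for time at most $(3^\nu+1)\tau$ under a fixed schedule of terms $\pm H_X$, keeping only those with $X\subseteq Y$. We have $V_{\supseteq T}=\sum_{Z\subseteq T}(-1)^{|Z|}V(Z^c)$. Expand in a Dyson series in the terms that meet $T$, as in Ref.~\cite{agp}. The alternating sum keeps exactly those products whose inserted terms cover $T$. Hence, for $T\neq\emptyset$ and small $\tau$,
\begin{equation}
\|V_{\supseteq T}\|\le\sum_{j\ge|T|/a}\frac{(a\tau|T|)^j}{j!}\le\sum_{j\ge|T|/a}(ea^2\tau)^j\le\xi^{|T|},\qquad \xi=2(ea^2\tau)^{1/a},
\end{equation}
where $a$ depends only on $\nu$ and $r$. Fix $\tau$ so that $4e(2r+1)^\nu\xi\le1/2$. This choice does not depend on $b$.

\emph{Strength on cells.} Assign $V_F$ to the set of cells that $F$ meets, and fix a nonempty set $\cT$ of cells. Let $g(F)=1$ if every cell of $\cT$ meets a component of $F$ of size at least $\ell$, and $g(F)=0$ otherwise. Then $V_{\supseteq\cT}=\sum_Fg(F)V_F$.

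If $g^\circ(T)\ne0$, then $g(T)=1$, because $g$ is monotone. Also, every component of $T$ has size at least $\ell$ and meets a cell of $\cT$, because $g$ ignores any other component. Each cell of $\cT$ thus has at least $\ell$ points of $T$ within distance $b$, while each point is within distance $b$ of at most $3^\nu$ cells. So $|T|\ge\ell|\cT|/3^\nu$. Write $(2\xi)^{|T|}=2^{-|T|}(4\xi)^{|T|}$ and sum over components as in Lemma \ref{lem:kl}. Equation \eqref{eq:mobius} gives
\begin{equation}
\|V_{\supseteq\cT}\|\le\Big[2^{-\ell/3^\nu}\exp\Big((2b)^\nu\sum_{s\ge\ell}2^{-s}\Big)\Big]^{|\cT|}.
\end{equation}
The bracket tends to $0$ as $b\to\infty$.

\emph{Longer times.} Split the evolution into $\lceil t/\tau\rceil$ short steps and move all the circuits to the right. This conjugates each error by a circuit, which enlarges a set $F$ of cells to a neighbourhood $F^*$ of fixed radius. Here $|F^*|\le B|F|$, with $B$ independent of $b$. The function $\mathbf1[\cT\subseteq F^*]$ depends only on $F\cap\cT^*$ and vanishes when $|F|<|\cT|/B$. By Eq.~\eqref{eq:mobius}, conjugation therefore turns strength $\eta'\le1$ into strength at most $3^B(\eta')^{1/B}$. The composition rule now gives the factorization $VW$.

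\emph{Learning.} Assign each check of $C_0$ to a cell that it meets, and multiply together the checks assigned to each cell. Then $C_1=WC_0$ is a $(w,\Delta)$-code on cells, with $w$ and $\Delta$ independent of $b$, and with distance $\Omega(d/b^\nu)$. So $\eta_0$ and $\eps_0$ are independent of $b$. Fix $b$ so that $V$ has strength $\eps_0/(24w)$.

By inclusion--exclusion within each cell, noise of strength $\eta$ on qubits has strength $(1+\eta)^{(2b)^\nu}-1$ on cells. Choose $\eta$ so that this is also at most $\eps_0/(24w)$. A noisy codeword of $C=VC_1$ is then a codeword of $C_1$ with noise of strength $\eps_0/(8w)\le\eta_0$. Apply the proof of Theorem \ref{th:learn} to $C_1$, estimating the Pauli operators supported on at most $w$ cells. This changes only the constant in $N$. The conclusion holds for $C$, with $U$ replaced by $VU$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
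\begin{proof}[Proof of (a)]
Use a fixed toric code on half of the qubits, and a pure state on the other $m=n/2$.

For the first bound, take Bell pairs along a uniformly random perfect matching. Two Bell projectors that share one qubit have a sum of norm $3/2$, so an $\eps_0$-close code determines the matching. There are at least $(m/2)!$ matchings, and $N$ copies lie in a space of dimension $2^{mN}$. The success probability is at most $2^{mN}/(m/2)!$, which forces $N=\Omega(\log n)$.

For the second, take $\bigotimes_j(\cos\theta\ket0+s_j\sin\theta\ket1)$ with $\sin^2\theta=2/m$. Let $s$ range over $2^{\Omega(m)}$ sign vectors at pairwise Hamming distance at least $m/4$. Distinct states have overlap at most $(1-4/m)^{m/4}\le1/e$, so $\hat P$ determines $s$. For $N\le m/4$, the $N$ copies of qubit $j$ have entropy at most $H_2(2N/m)$, where $H_2$ is the binary entropy. Holevo's bound and Fano's inequality give $mH_2(2N/m)=\Omega(m)$, so $N=\Omega(m)$.
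\end{proof}

\begin{proof}[Proof of (b)]
We hide a random stabilizer code inside a weighted history state, adapting the construction of approximate codes in Ref.~\cite{nvy}. Let $S$ be the image of a fixed $[[m,m/2]]$ stabilizer code under a uniformly random Clifford unitary, and put $K=2^{m/2}$. By the quantum Gilbert--Varshamov argument, $S$ has distance at least $\alpha m$ with probability $1-o(1)$, for a constant $0<\alpha\le1/2$. We build a code from every $S$, and keep in the family those that come from such an $S$.

\emph{A circuit that keeps the distance large.} Triangular colour codes have checks of bounded weight and degree, one logical qubit, and a transversal Clifford group \cite{colour}. Use blocks of $O(m^2)$ qubits with distance at least $m$. Let $C_{\rm in}$ consist of $m/2$ encoded blocks, with all other qubits fixed to $\ket0$. Apply the following steps, one gate on at most two qubits at a time.
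\begin{enumerate}
\item Prepare $m/2$ further blocks in logical $\ket0$. The distance stays at least $m$.
\item Apply the encoder of $S$ transversally. At each moment, the space differs by a depth-one circuit from a subspace of a product of colour codes. Its distance is at least $m/2$.
\item Unencode each block. At each moment, the space is the image of $S$ under separate isometries on its $m$ qubits. Its distance is at least that of $S$.
\end{enumerate}
After each gate, swap its qubits into fresh ones, as in Ref.~\cite{ot}, and finish by swapping the output into a fixed register. Each qubit then meets a bounded number of gates. Pad with trivial gates so that all the circuits $u_1,\dots,u_T$ have the same polynomial size and end with at least $m$ trivial gates. Put $W_t=u_t\cdots u_1$.

\emph{The code.} With a unary clock $\ket t=\ket{1^t0^{T-t}}$, let
\begin{equation}
C_S=\Big\{\sum_{t=0}^T2^t\ket t\otimes W_t\phi\ :\ \phi\in C_{\rm in}\Big\}.
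\end{equation}
Three kinds of projectors define this space. The first forbids $01$ on adjacent clock qubits, leaving vectors $\sum_t\ket t\otimes\phi_t$. The second imposes $\phi_t=2u_t\phi_{t-1}$, and acts on at most three clock qubits and two others. The third imposes a check of $C_{\rm in}$ whenever the clock qubit of the first gate touching that check reads $0$, or unconditionally if no gate touches it. Weights and degrees are bounded.

A Pauli operator of weight less than $\alpha m/3$ can connect times $t$ and $t'$ only if $|t-t'|<\alpha m/3$. If $O$ is its part outside the clock, then $OW_{t'}W_t^\dagger$ acts on fewer than $\alpha m$ qubits. When $S$ has distance at least $\alpha m$, the compression of $W_t^\dagger OW_{t'}$ to $C_{\rm in}$ is therefore a scalar. Hence $C_S$ has distance at least $\alpha m/3$, on $n=\mathrm{poly}(m)$ qubits.

The times $t<T-m$ carry relative amplitude $O(2^{-m})$. Up to this error, a codeword of $C_S$ is a codeword of $S$ tensored with a fixed state. For $N\le2^{m/5}$, it thus suffices to show that a learner for a uniformly random $S$ succeeds with probability $o(1)$.

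\emph{The data reveal almost nothing.} We use a standard single-copy argument; compare Refs.~\cite{cchl,chokim}. A random codeword has density matrix $\rho_S=P_S/K$. Since the Clifford group is a unitary $2$-design, the variable $2^m\bra v\rho_S\ket v$ has mean $1$ and variance at most $1/K$ for each unit vector $v$. So any measurement chosen independently of $S$ distinguishes $\rho_S$ from the maximally mixed state with expected total variation distance at most $K^{-1/2}$. Replace the copies by maximally mixed states one at a time, starting from the first. The joint law of $S$ and the output channel changes by at most $NK^{-1/2}=o(1)$. We may therefore assume that the output is independent of $S$.

\emph{No fixed channel works.} Let $\cR$ map $m$ qubits into $\mathbb C^K$. Its Choi matrix $J$ has $\tr J=2^m$ and $\|J\|\le K$. Let $Z=\ket\psi\bra\psi-\ket{\psi'}\bra{\psi'}$, where $\psi,\psi'$ are the images of two fixed orthonormal codewords under the random Clifford unitary. The second moment of $Z$ is isotropic on traceless Hermitian matrices, and $\|Z\|_2^2=2$. Hence
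\begin{equation}
\mathbb E\,\|\cR(Z)\|_2^2\le\frac{2\tr J^2}{4^m-1}\le\frac{2K2^m}{4^m-1}=O(2^{-m/2}).
\end{equation}
If $\cR$ decodes $S$ with error $1/100+o(1)$, then $\|\cR(Z)\|_2\ge0.9$. By Markov's inequality, this has probability $o(1)$.
\end{proof}

\section{Conclusions}
Commuting qLDPC codes are rigid. Their local reduced states, known to a fixed constant precision, determine the dimension exactly and determine the code up to a correctable error. As a result, the product measurements that learn a stabilizer qLDPC code from $O(\log n)$ copies also suffice to learn to decode every commuting qLDPC code, with error exponentially small in the distance. The same holds throughout the corresponding phases on lattices, and it fails for general sparse checks.

Two limitations remain. First, only the measurements and the estimation of reduced states are shown to be efficient. We do not know whether a fitting code can be found, or a recovery implemented, in polynomial time. Second, our precision $\eps_0$ is exponentially small in a polynomial of $w$ and $\Delta$. The proof that the dimensions agree needs only precision $1/(4w^2\Delta^2)$, and it would be useful to know whether inverse-polynomial precision also suffices for decoding.

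\end{document}
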